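# Replicate designs and global optimization of the expected information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study global maximization of the expected information gain over the locations of $n$ conditionally independent measurements in $[0,1]^d$. We prove that, if the likelihood is sufficiently smooth in the location, every design can be replaced by one with only $\mathrm{polylog}(n/\varepsilon)$ distinct points whose expected information gain differs by at most $\varepsilon$. The replacement is the same for all priors and likelihoods with given smoothness constants. Neither Gaussian noise, nor a finite-dimensional parameter, nor a large-sample approximation is needed. Under a mild condition on the noise, it follows that a design within $\varepsilon$ of the global optimum can be computed in quasi-polynomial time. For analytic models and fixed $\varepsilon$ we determine the worst-case orders: $\Theta(\log^d n)$ distinct points and cost $\exp(\Theta(\log^{d+1}n))$. For a class of Gaussian models on an interval, replication is exact at every stationary point. Our general results cover a standard pharmacokinetic model with mixed noise and log-normal priors.

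## 1. Introduction

In this paper we ask whether a globally optimal Bayesian experimental design can be found efficiently, and what such a design looks like. We consider experiments consisting of $n$ measurements, such as blood samples or sensor readings, where the design specifies when or where each one is taken.

Let $\theta$ be an unobservable random variable with prior $\pi_0$ on a standard Borel space. A measurement at $x\in\mathcal X=[0,1]^d$ has a strictly positive density $\rho(y\mid\theta,x)$ with respect to a $\sigma$-finite measure. A design is a tuple $\xi=(\xi_1,\dots,\xi_n)\in\mathcal X^n$, and the outcomes $Y=(Y_1,\dots,Y_n)$ are independent given $\theta$. We write
$$
\rho(Y\mid\theta,\xi)=\prod_{i=1}^n\rho(Y_i\mid\theta,\xi_i),\qquad \rho(Y\mid\xi)=\int\rho(Y\mid\theta,\xi)\,\pi_0(\mathrm d\theta),\qquad w=\frac{\rho(Y\mid\theta,\xi)}{\rho(Y\mid\xi)}.
$$
The *expected information gain* [11] is the mutual information
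$$U(\xi)=\mathbb E[\log w]=I(\theta;Y).$$
We call $\xi$ *$\varepsilon$-optimal* if $U(\xi)\ge U^*-\varepsilon$, where $U^*=\sup U$. We denote by $K(\xi)$ the number of distinct points of $\xi$.

Goda, Hironaka, Kitade and Foster [6] constructed an unbiased multilevel Monte Carlo estimator of $\nabla U$ for use in stochastic gradient ascent. Their guarantee of reaching the optimum assumes that $U$ is strongly concave. In the present setting this fails except in trivial cases: $U$ is invariant under permutations of the points, so a unique maximizer would have all its points equal. Their experiments suggest a different structure. Started from 15 equally spaced sampling times in a pharmacokinetic (PK) model, the algorithm ended with three tight clusters. This is essentially a *replicate design*, one with $K(\xi)$ much smaller than $n$.

We show that replicate designs suffice in great generality, and that this determines the cost of global optimization. For fixed $d$, our results are the following.

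1. Every design is $\varepsilon$-equivalent to one with $\mathrm{polylog}(n/\varepsilon)$ distinct points, simultaneously for all priors and likelihoods satisfying a smoothness condition (Theorem 3.2).
2. An $\varepsilon$-optimal design can be computed from simulations and likelihood evaluations at cost $\exp(\mathrm{polylog}(n/\varepsilon))$ (Corollary 4.3).
3. For analytic models and fixed $\varepsilon$, $O(\log^dn)$ distinct points and cost $\exp(O(\log^{d+1}n))$ suffice. Both orders are optimal, already for Gaussian noise (Theorems 3.5 and 4.4).
4. For linear compartment models with bounded rates, known initial value and additive Gaussian noise, every stationary point of $U$ has a bounded number of distinct times, whatever the prior and $n$ (Theorem 3.6).

Replication has a long history for criteria based on the Fisher information matrix. De la Garza [2] showed that polynomial regression needs no more distinct points than parameters, and Yang [21] and Dette and Melas [3] extended this to locally optimal designs in many nonlinear models. These results allow fractional numbers of measurements. Once the criterion is averaged over a prior, the number of support points can be arbitrarily large [1]. We know of no earlier bound for the expected information gain itself with a general prior and likelihood.

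As for optimization, the general guarantee known to us is the factor $1-1/e$ achieved by greedy selection [10]. It presupposes that $U$ can be evaluated, and it leaves a gap proportional to $U^*$. Exhaustive search is exponential in $n$. For Gaussian noise, the relaxation to fractional measurements is concave [15], but such concavity fails for other channels [9]. Relaxations to measures have recently been developed for linear inverse problems [12] and, with entropic regularization, for the expected information gain [18].

The closest antecedent of our proof is the degree principle for symmetric polynomials [20], in the form given by Görlach, Riener and Weißer [7]. From [7] we take the idea of perturbing by a power sum and counting solutions of the stationarity equations. A related result is that every Poisson binomial distribution is close to one with $O(\log\varepsilon^{-1})$ distinct parameters [4]. Our new ingredient is an exact interpolation formula for the gradient of an arbitrary symmetric function, which removes the need for bounded degree.

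The remaining sections are arranged as follows. Section 2 states the assumptions and bounds all derivatives of $U$. Section 3 gives the reduction to replicate designs, and Section 4 gives the algorithm and the lower bounds. Section 5 treats the PK model, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Expected information gain for independent measurements

### 2.1. Assumptions and examples

We write $\|\cdot\|_k$ for the $L^k$ norm under the joint law of $(\theta,Y)$, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $n\ge2$ and $0<\varepsilon\le1/2$. The letters $C,c$ denote positive constants which depend only on $d$ and on the constants in the assumptions in force.

**Assumption 2.1.** The map $x\mapsto\rho(y\mid\theta,x)$ is infinitely differentiable on $\mathcal X$. There are $A,a\ge1$ such that, for a single measurement at any $x\in\mathcal X$,
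$$
\|\log w\|_2\le A\qquad\text{and}\qquad\left\|\frac{\partial_x^\alpha\rho(Y\mid\theta,x)}{\rho(Y\mid\theta,x)}\right\|_{k/|\alpha|}\le(Ak^a)^{|\alpha|}\quad\text{for all }1\le|\alpha|\le k.\tag{2.1}
$$

The next assumption is not needed for the main structural theorem. It bounds a Shtarkov integral [19], and it restricts the noise rather than the dimension of $\theta$.

**Assumption 2.2.** There is $q\ge1$ with the following property. For every $x\in\mathcal X$, $j\ge1$ and $\delta\in(0,1)$, there are a set $\Theta'$ with $\pi_0(\Theta')\ge1-\delta$ and a function $Q$ such that
$$
\prod_{i=1}^j\rho(y_i\mid\theta,x)\le Q(y_1,\dots,y_j)\quad\text{for all }\theta\in\Theta',\qquad\int Q\le(2j/\delta)^q.
$$

By Lemma 2.5 below, Assumption 2.2 implies the first bound in (2.1). For the second bound there is a simple criterion. Suppose that for each $x$ there is a random variable $\tau\ge1$ such that $\rho(Y\mid\theta,\cdot)$ extends holomorphically to the polydisc of radius $1/\tau$ about $x$, with
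$$
\left|\frac{\rho(Y\mid\theta,z)}{\rho(Y\mid\theta,x)}\right|\le e\ \text{ on this polydisc},\qquad\|\tau\|_k\le A_0k^{a-1}\ \text{ for all }k\ge1.\tag{2.2}
$$
Cauchy's estimate gives $|\partial^\alpha\rho/\rho|\le e\,\alpha!\,\tau^{|\alpha|}$, so the second bound holds with $A=eA_0$.

Let $\Omega_r\subset\mathbb C^d$ be the union of the open polydiscs of radius $r$ centred in $\mathcal X$.

**Example 2.3 (Gaussian noise).** Let $Y=g(x,\theta)+\omega$ with $\omega\sim N(0,I_t)$. Suppose that $g(\cdot,\theta)$ extends holomorphically to $\Omega_r$, and that $W=\sup_{\Omega_r}|g(\cdot,\theta)|$ satisfies $\|W\|_k\le\Gamma k$ for all $k\ge1$.

The ratio in (2.2) is $\exp(\omega\cdot u-u\cdot u/2)$ with $u=g(z,\theta)-g(x,\theta)$. Hence (2.2) holds with $\tau=C(1+W)(1+|\omega|)$ and $a=3$. For Assumption 2.2, take $\Theta'=\{W\le\Gamma/\delta\}$ and let $Q$ be the supremum of the likelihood over means in $[-\Gamma/\delta,\Gamma/\delta]^t$. Then $\int Q\le(1+\Gamma\sqrt j/\delta)^t$.

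**Example 2.4 (Bounded score).** Suppose that Assumption 2.2 holds, and that $\log\rho(y\mid\theta,\cdot)$ extends holomorphically to $\Omega_r$ with first partial derivatives bounded by $\Gamma$. Then (2.2) holds with constant $\tau$ and $a=1$. One instance is binary regression with a uniformly bounded holomorphic logit, after decreasing $r$ if necessary. There one can take $\int Q\le j+1$.

We refer to Examples 2.3 and 2.4 as *analytic models*.

**Lemma 2.5.** *Under Assumption 2.2, every design with $n\ge1$ points, of which at most $K\le n$ are distinct, satisfies*
$$\mathbb P\big[\log w>3qK(\log 2n+s)\big]\le e^{-s}\qquad\text{for all }s\ge0.$$
*In particular $U(\xi)\le3qK(1+\log2n)$, and $\|\log w\|_2\le8q$ when $n=1$.*

*Proof.* Apply Assumption 2.2 at each distinct point with $\delta=e^{-s}/(2n)$. Let $\Theta'$ be the intersection of the resulting sets, and $Q$ the product of the resulting functions. Then
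$$
\mathbb E[w\mathbf 1_{\Theta'}]=\int\!\!\int_{\Theta'}\frac{\rho(y\mid\theta,\xi)^2}{\rho(y\mid\xi)}\,\pi_0(\mathrm d\theta)\,\mathrm dy\le\int Q\le(2n/\delta)^{qK}.
$$
By Markov's inequality, $w>(2n/\delta)^{qK}/\delta$ has probability at most $(K+1)\delta\le e^{-s}$. This threshold is at most $\delta^{-3qK}$, which proves the tail bound. Finally, $\mathbb E[1/w]=1$ gives $\mathbb P[\log w<-s]\le e^{-s}$, so the negative part of $\log w$ has $L^2$ norm at most $\sqrt2$. ∎

### 2.2. Derivatives of expected information gains

The point of the next bound is that $n$ enters only as a prefactor and is not raised to the order of differentiation.

**Proposition 2.6.** *Under Assumption 2.1, $U$ is infinitely differentiable on $\mathcal X^n$, and every partial derivative of order $k\ge1$ is bounded by $4nA\,\big(A(2k)^{a+1}\big)^k$.*

*Proof.* Label the $k$ differentiations by $I=\{1,\dots,k\}$ and put $\Lambda=A(2k)^a$. For $B\subseteq I$ let $R_B=\partial_B\rho(Y\mid\theta,\xi)/\rho(Y\mid\theta,\xi)$. This is a product of single-measurement ratios whose orders sum to $|B|$. For nonempty $B$, Hölder's inequality and (2.1) give
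$$\|R_B\|_{2k/|B|}\le\Lambda^{|B|}.\tag{2.3}$$

To justify differentiation under integrals, recall that a smooth function on $[0,1]^{nd}$ satisfies $\sup|f|\le\sum_{\beta\in\{0,1\}^{nd}}\int|\partial^\beta f|$. Thus, if each $\xi$-derivative of an integrand has $L^1$ norm bounded uniformly in $\xi$, then each has an integrable envelope.

By (2.3) this applies to $\rho(y\mid\theta,\xi)$. Hence $\rho(y\mid\xi)$ is smooth in $\xi$ for almost every $y$, and $\partial_B\rho(Y\mid\xi)/\rho(Y\mid\xi)=\mathbb E[R_B\mid Y]$. This conditional expectation also satisfies (2.3).

For nonempty $J\subseteq I$, Faà di Bruno's formula gives
$$
\partial_J\log w=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\Big(\prod_{B\in\mathcal P}R_B-\prod_{B\in\mathcal P}\mathbb E[R_B\mid Y]\Big),
$$
where $\mathcal P$ runs over the partitions of $J$. There are at most $k^{|J|}$ ordered partitions of $J$, so $\|\partial_J\log w\|_2\le2(k\Lambda)^{|J|}$.

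For $J=\emptyset$, write $\log w=\sum_i\log w_i-\log w'$. Here $w_i$ is the ratio for the $i$th measurement alone, and $w'=\rho(Y\mid\xi)/\prod_i\rho(Y_i\mid\xi_i)$. Since $\mathbb E[1/w]=\mathbb E[1/w']=1$, the negative parts of $\log w$ and $\log w'$ have $L^2$ norm at most $\sqrt2$. Therefore $\|\log w\|_2\le nA+2\sqrt2\le4nA$.

By the Leibniz rule and the Cauchy–Schwarz inequality,
$$
\iint\big|\partial_I\big(\rho(y\mid\theta,\xi)\log w\big)\big|\,\pi_0(\mathrm d\theta)\,\mathrm dy\le\sum_{J\subseteq I}\|R_{I\setminus J}\|_2\,\|\partial_J\log w\|_2\le4nA(2k\Lambda)^k.
$$
This holds for every $k$, uniformly in $\xi$. So $U$ may be differentiated under the integral, and the bound follows. ∎

## 3. Reduction to replicate designs

### 3.1. Standard arguments

Call a function on $\mathcal X^n$ *symmetric* if it is invariant under permutations of the $n$ points. Let $\partial_{i,\nu}$ denote differentiation in the $\nu$th coordinate of the $i$th point.

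The classical arguments apply when the criterion depends on finitely many sums $\sum_ih_j(\xi_i)$, such as the entries of an information matrix. By the chain rule, all the gradients $\nabla_{\xi_i}$ are then values of one function of a single point, namely the gradient of the *sensitivity function*. One bounds the number of distinct points by counting its zeros.

In general $U$ has no such representation. Nor does it help to approximate by a polynomial and apply [7]. For $d=1$, all partial derivatives of $\cos(\xi_1+\dots+\xi_n)$ are bounded by one, yet its restriction to the diagonal shows that approximating it requires degree of order $n$.

### 3.2. An exact sensitivity function

Nevertheless, a substitute for the sensitivity function exists on any chosen set of $M$ design points. We regard the other points as fixed. For $z=(z_1,\dots,z_M)$ and $S\subseteq\{1,\dots,M\}$, let $z^{S\to x}$ be obtained by moving all points with indices in $S$ to $x$.

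**Lemma 3.1.** *Let $F$ be symmetric and continuously differentiable on $\mathcal X^M$. Fix $z\in\mathcal X^M$ and define*
$$G_\nu(x)=\sum_{\emptyset\ne S\subseteq\{1,\dots,M\}}(-1)^{|S|-1}\,(\partial_{\max S,\nu}F)(z^{S\to x}).\tag{3.1}$$
*Then $G_\nu(z_i)=\partial_{i,\nu}F(z)$ for all $i=1,\dots,M$.*

*Proof.* Put $x=z_i$, and pair each nonempty $S$ not containing $i$ with $S\cup\{i\}$. The two sets give the same configuration. In that configuration all points with indices in $S\cup\{i\}$ coincide, so the two derivatives are equal by symmetry. Their signs are opposite. Only $S=\{i\}$ remains. ∎

Although (3.1) has $2^M-1$ terms, it can be regrouped into $M$ mixed differences, which decay geometrically when the points lie in a small cube. This leads to our main theorem.

**Theorem 3.2.**

1. *Let $B,b\ge1$. Let $\mathcal F$ be the set of smooth symmetric functions on $\mathcal X^n$ whose partial derivatives of each order $k\ge1$ are bounded by $(Bk^b)^k$. Put*
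$$m=\lceil\log_2(nd/\varepsilon)\rceil,\qquad M=(m+2)^d+1.$$
*For every $\xi\in\mathcal X^n$ there is $\xi'\in\mathcal X^n$ such that*
$$K(\xi')\le\big\lceil24dB(2M)^b\big\rceil^d(m+2)^d\qquad\text{and}\qquad\sup_{F\in\mathcal F}|F(\xi)-F(\xi')|\le\varepsilon.$$

2. *Let $A,a\ge1$ and $\gamma=(a+1)d^2+d$. For every $\xi\in\mathcal X^n$ there is $\xi'\in\mathcal X^n$ with*
$$K(\xi')\le C_{a,d}\,A^d\log^\gamma(nA/\varepsilon)$$
*such that $|U(\xi)-U(\xi')|\le\varepsilon$ for every prior and likelihood satisfying Assumption 2.1 with these constants.*

The proof is given in Appendix A.

**Remark 3.3.** Applying the second item to a maximizer of $U$ gives an $\varepsilon$-optimal replicate design. It has exactly $n$ measurements, so no rounding of weights is involved. Since $\xi'$ does not depend on the model, the conclusion also holds for non-smooth robust criteria, such as the infimum of $U$ over any family of models with common constants $A,a$.

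### 3.3. Analytic models

For Gaussian noise the sensitivity function is explicit. Given a design $\xi$, let $\theta'$ be drawn from the posterior, independently of $\theta$ given $Y$. The expected posterior variance of the response is
$$v(x)=\tfrac12\,\mathbb E\,|g(x,\theta)-g(x,\theta')|^2.$$
The following is a form of the gradient identity of Palomar and Verdú [14].

**Lemma 3.4.** *In Example 2.3 we have $\partial_{i,\nu}U(\xi)=\frac12\partial_\nu v(\xi_i)$ for all $i,\nu$. Moreover, $v$ extends holomorphically to $\Omega_r$ with $|v|\le8\Gamma^2$.*

*Proof.* The extension is obtained by replacing the squared norm with the sum of squares, and it is bounded by $2\mathbb E[W^2]\le 8\Gamma^2$.

Differentiate $U$ under the integral and use $\mathbb E[\partial_{i,\nu}\log w]=0$. With $\omega_i$ denoting the noise in $Y_i$, we get
$$\partial_{i,\nu}U=\mathbb E\big[\omega_i\cdot\partial_\nu g(\xi_i,\theta)\,\log w\big].$$
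As a function of $\theta$ and the noises, $\log w$ has gradient $g(\xi_i,\theta)-\mathbb E[g(\xi_i,\theta)\mid Y]$ in $\omega_i$. All these quantities are square integrable, so Gaussian integration by parts gives
$$\partial_{i,\nu}U=\mathbb E\big[\partial_\nu g(\xi_i,\theta)\cdot\big(g(\xi_i,\theta)-g(\xi_i,\theta')\big)\big].$$
Since $\theta$ and $\theta'$ are exchangeable, this equals $\frac12\partial_\nu v(\xi_i)$. ∎

**Theorem 3.5.** *Every analytic model has an $\varepsilon$-optimal design with*
$$K(\xi)\le C\log^dn+C\log^\gamma(1/\varepsilon).$$
*For Gaussian noise, the bound improves to $C\log^d(n/\varepsilon)$.*

The proof is given in Appendix B.

### 3.4. Exact replication

On an interval, Gaussian models can be forced to replicate exactly, even at local maxima. Call $\xi$ *stationary* if $\partial U/\partial\xi_i=0$ whenever $0<\xi_i<1$. The argument counts zeros of an analytic function, as Polyanskiy and Wu [16] did for maximum likelihood estimates of mixtures.

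**Theorem 3.6.** *Consider Example 2.3 with $d=t=1$. Suppose that $g(x_0,\theta)$ does not depend on $\theta$ for some $x_0\in[0,1]$, and let $\xi$ be stationary.*

1. *If $g(x_1,\theta)$ has finite differential entropy $h$ for some $x_1\in[0,1]$, then*
$$K(\xi)\le C\,(1+U(\xi))\le C'\log^2n,$$
*where the constants also depend on $h$.*

2. *Suppose that each $g(\cdot,\theta)$ solves a homogeneous linear differential equation of order $p$ with constant coefficients, which may depend on $\theta$, and with characteristic roots of modulus at most $\Lambda$. Suppose also that $g(\cdot,\theta)$ is not almost surely a fixed function. Then $K(\xi)$ is bounded by a constant depending only on $p$ and $\Lambda$.*

*Proof.* By Lemma 3.4, $v'$ has at least $K(\xi)-2$ zeros in $[0,1]$. Put $V_r=\sup_{\Omega_r}|v|$, so that $|v'|\le2V_r/r$ on $\Omega_{r/2}$. Map $\Omega_{r/2}$ conformally onto the unit disc and divide $v'$ by the Blaschke factors of these zeros. The image of $[0,1]$ is compact, so on it each factor has modulus at most some $\lambda_r<1$. The maximum principle and $v(x_0)=0$ give
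$$\max_{[0,1]}v\le(2V_r/r)\,\lambda_r^{K(\xi)-2}.\tag{3.2}$$

For the first item, the maximum entropy property of the Gaussian distribution and Jensen's inequality give
$$U(\xi)\ge I\big(g(x_1,\theta);Y\big)\ge h-\tfrac12\log\big(2\pi e\,v(x_1)\big).$$
Together with (3.2), this proves the first inequality. The second follows from Theorem 3.5 and Lemma 2.5, which give $U^*\le C\log^2n$.

For the second item, $u=g(\cdot,\theta)-g(\cdot,\theta')$ solves an equation of order $2p$ with roots of modulus at most $\Lambda$. The monic equations of this kind, paired with initial data of norm one, form a compact set. On this set $\int_0^1|u|^2$ is continuous and positive, and $\sup_{\Omega_1}|u|$ is bounded. By scaling,
$$\sup_{\Omega_1}|u|^2\le C_{p,\Lambda}\int_0^1|u|^2.$$
Taking expectations shows that $v$ is holomorphic on $\Omega_1$ with $V_1\le C_{p,\Lambda}\max_{[0,1]}v$.

The likelihood is positive, so the law of $(\theta,\theta')$ is equivalent to $\pi_0\otimes\pi_0$. Hence $\max_{[0,1]}v>0$. Dividing (3.2), with $r=1$, by this maximum bounds $K(\xi)$. ∎

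## 4. Global optimization

### 4.1. Search over replicate designs

We assign unit cost to drawing from the prior, simulating one measurement, evaluating its likelihood, and performing an arithmetic operation.

To estimate $U(\xi)$ we use the prior contrastive estimator of [5]. Draw $\theta_1,\dots,\theta_R$ independently from the prior, generate $Y$ from $\theta=\theta_1$, and put
$$Z=\log\frac{\rho(Y\mid\theta_1,\xi)}{R^{-1}\sum_{j=1}^R\rho(Y\mid\theta_j,\xi)}.$$
We need the standard bounds
$$
\mathbb E\Big[\log\frac{Rw}{w+R}\Big]\le\mathbb E[Z]\le U(\xi),\qquad\mathbb E[Z^2]\le\log^2R+2.\tag{4.1}
$$
To verify them, let $\bar w$ be the average of the $R$ ratios $\rho(Y\mid\theta_j,\xi)/\rho(Y\mid\xi)$, so that $Z=\log w-\log\bar w$. The first bound follows from Jensen's inequality and $\mathbb E[\bar w\mid\theta_1,Y]\le1+w/R$. For the second, let $\mathbb E_0$ make $Y$ independent of all $\theta_j$. Then $\mathbb E_0[\bar w]=1$, and symmetry gives $\mathbb E[\log\bar w]=\mathbb E_0[\bar w\log\bar w]\ge0$. The third follows from $Z\le\log R$ and $\mathbb E[e^{-Z}]=1$.

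Replication helps twice. There are few candidate designs, and by Lemma 2.5 each of them needs only a limited number of inner samples.

**Algorithm 4.1 (Search over replicate designs).** Given $K\le n$, set $\Lambda=3qK$ and $R=\lceil(8/\varepsilon)(16n\Lambda/\varepsilon)^\Lambda\rceil$.

1. List, up to order, the set $\mathcal D$ of designs with at most $K$ distinct points, all lying on the uniform grid of spacing $1/\lceil2^{a+5}dn^2A^2/\varepsilon\rceil$.
2. For each design in $\mathcal D$, average $\lceil256|\mathcal D|(\log^2R+2)/\varepsilon^2\rceil$ independent copies of $Z$.
3. Return a design with the largest average.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and suppose that some $(\varepsilon/4)$-optimal design has at most $K$ distinct points. Then Algorithm 4.1 returns an $\varepsilon$-optimal design with probability at least $3/4$. Its cost is at most $(nA/\varepsilon)^{CK}$, where $C$ depends only on $a,d,q$.*

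*Proof.* By Proposition 2.6, the first derivatives of $U$ are bounded by $2^{a+3}nA^2$. Rounding a design to the grid therefore changes $U$ by at most $\varepsilon/4$, and it creates no additional distinct points. So $\mathcal D$ contains an $(\varepsilon/2)$-optimal design.

By (4.1) and Lemma 2.5, every $\xi\in\mathcal D$ satisfies
$$
0\le U(\xi)-\mathbb E[Z]\le\mathbb E\big[\log(1+w/R)\big]\le\frac\varepsilon8+\mathbb E\Big[\Big(\log w-\Lambda\log\frac{16n\Lambda}{\varepsilon}\Big)_+\Big]\le\frac\varepsilon4.
$$
By Chebyshev's inequality and a union bound, with probability at least $3/4$ all the averages are within $\varepsilon/8$ of their means. In that case the output is within $\varepsilon/2$ of the best element of $\mathcal D$. Finally, both $|\mathcal D|$ and $R$ are at most $(nA/\varepsilon)^{CK}$. ∎

Combining this with Theorems 3.2, 3.5 and 3.6 gives the following.

**Corollary 4.3.** *An $\varepsilon$-optimal design can be found with probability at least $3/4$ at cost*

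1. *$\exp\big(C_{a,d,q}A^d\log^{\gamma+1}(nA/\varepsilon)\big)$ under Assumptions 2.1 and 2.2;*
2. *$\exp(O(\log^{d+1}n))$ for analytic models and fixed $\varepsilon$, and $\exp(C\log^{d+1}(n/\varepsilon))$ for Example 2.3 and all $\varepsilon$;*
3. *$(n/\varepsilon)^C$ in the setting of the second item of Theorem 3.6.*

### 4.2. Lower bounds

The next theorem shows that the orders obtained for analytic models cannot be improved. In particular, no algorithm that learns about the prior by sampling has polynomial cost on the whole class. The lower bound concerns finding a good design, whether or not its information gain is estimated.

**Theorem 4.4.** *For every $d$ there is $c>0$ such that, for all sufficiently large $n$, there is a forward map $g$ with the following properties. Let $\Pi$ be the set of priors for which $g$ satisfies the conditions of Example 2.3 with $t=3$ and $r=\Gamma=1$.*

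1. *For some prior in $\Pi$, every design with $U(\xi)\ge U^*/2$ has $K(\xi)\ge c\log^dn$.*
2. *Consider an algorithm that knows $g$ and accesses the prior through at most $T$ independent samples. If, for every prior in $\Pi$, it returns a $(c\log^dn)$-optimal design with probability at least $3/4$, then $T\ge\exp(c\log^{d+1}n)$.*

The proof is given in Appendix C. It uses a birthday argument, as did McAllester and Stratos [13] for estimating mutual information.

## 5. Pharmacokinetic model

We now consider the model of [17] that was optimized numerically in [6]. At time $\mathcal T\in[0,24]$ the mean concentration is
$$
g(\mathcal T)=\frac{Gk_a}{k_a-k_e}\big(e^{-k_e\mathcal T}-e^{-k_a\mathcal T}\big)=Gk_a\mathcal T\int_0^1e^{-\mathcal T(uk_a+(1-u)k_e)}\,\mathrm du,\tag{5.1}
$$
where $G=400/V$ and $\theta=(\log k_a,\log k_e,\log V)$ is Gaussian. The noise is both additive and multiplicative, so that $Y\sim N(g,\,0.01g^2+0.1)$. The parameters and the score are unbounded, which is why Assumption 2.1 is stated in terms of moments. In this section constants may depend on the Gaussian prior.

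**Corollary 5.1.** *For $n$ blood samples there is an $\varepsilon$-optimal schedule with at most $C\log^6(n/\varepsilon)$ distinct times. An $\varepsilon$-optimal schedule can be found with probability at least $3/4$ at cost $\exp(C\log^7(n/\varepsilon))$.*

*Proof.* Formula (5.1) gives $0\le g(\mathcal T)\le G\min(1,k_a\mathcal T)$.

We first check Assumption 2.2. Let $p_u$ be the density of $j$ independent draws from $N(u,0.01u^2+0.1)$. Its Fisher information is at most $Cj$, so $\int|\partial_up_u|\le C\sqrt j$. With $B=\mathbb E[G]/\delta$, take $\Theta'=\{G\le B\}$ and $Q=p_0+\int_0^B|\partial_up_u|\,\mathrm du$. Then $\int Q\le1+C\sqrt j/\delta$, as required.

Next we check (2.2) in logarithmic time. By (5.1),
$$g(\mathcal Te^\zeta)=\int\exp\big(\zeta-\lambda(e^\zeta-1)\big)\,\mu(\mathrm d\lambda),$$
where $\mu$ is a positive measure on $[0,\infty)$ with total mass $g(\mathcal T)$ and $\int e^{\lambda/2}\,\mathrm d\mu=2g(\mathcal T/2)\le2G$.

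Put $\Lambda=4(1+\log_+G)$ and let $|\zeta|\le1/(4\Lambda)$. The exponent has modulus at most $2|\zeta|(1+\lambda)$. So the integrand differs from $1$ by at most $C|\zeta|\Lambda$ when $\lambda\le\Lambda$, and by at most $C|\zeta|e^{\lambda/4}\le C|\zeta|e^{\lambda/2}/G$ when $\lambda>\Lambda$. Hence
$$|g(\mathcal Te^\zeta)-g(\mathcal T)|\le C|\zeta|\Lambda\,(1+g(\mathcal T)).$$
Write $Y=g+(0.01g^2+0.1)^{1/2}\omega$ with $\omega$ standard normal. For small $\eta$, a complex change of $g$ of size at most $\eta(1+g)$ multiplies the variance by $1+O(\eta)$ and moves the mean by $O(\eta)$ standard deviations. It therefore changes the log-likelihood by $O(\eta(1+\omega^2))$.

Parametrize time by $\mathcal T=24e^{-Lx}$, with $x\in[0,1]$ and $L\ge1$. Then (2.2) holds with $\tau=CL\Lambda(1+\omega^2)$, and $\|\tau\|_k\le CLk^2$. Thus Assumption 2.1 holds with $A=CL$ and $a=3$, so $\gamma=5$.

It remains to handle times below $\mathcal T_0=24e^{-L}$. A single measurement at $\mathcal T\le\mathcal T_0$ has information gain at most
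$$\mathbb E\big[\mathrm{KL}\big(N(g,0.01g^2+0.1)\,\|\,N(0,0.1)\big)\big]\le C\,\mathbb E[g^2]\le C\mathcal T_0^2.$$
By conditional independence, its gain given the other measurements is no larger. Moving all such times to $\mathcal T_0$ therefore loses at most $Cn\mathcal T_0^2$, which is at most $\varepsilon/2$ for $L=\log(Cn/\varepsilon)$. Now apply Theorem 3.2 and Corollary 4.3 with accuracy $\varepsilon/2$. ∎

The curve (5.1) solves a second-order equation with characteristic roots $-k_a$ and $-k_e$, and it vanishes at time zero. If the noise is purely additive and the prior has compact support, Theorem 3.6 therefore applies as well. In that case every stationary schedule has a number of distinct times bounded independently of $n$.

## 6. Conclusion

We have shown that replicate designs suffice, to any accuracy, for maximizing the expected information gain over smoothly varying independent measurements. The reason is symmetry and smoothness, not a property of a particular prior or noise model. This gives a quasi-polynomial algorithm with a global guarantee. For analytic models and fixed accuracy, the worst-case order of the logarithm of its cost is optimal.

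These results have limits. Algorithm 4.1 establishes a complexity bound and is not meant as a practical method, and our constants are too large to explain the specific count of three clusters for $n=15$. We do not claim that the general exponent $\gamma$ is sharp. Exact replication has been proved only for additive Gaussian noise, and it remains open for the mixed noise of Section 5.

## Appendix A. Proof of Theorem 3.2

For a polynomial $P(z)=\sum_\alpha p_\alpha z^\alpha$ in $d$ variables, put
$$|P|_*=\sum_\alpha|p_\alpha|\,2^{|\alpha|}.$$
This norm is submultiplicative. Let $\mathcal P_M$ be the set of real polynomials of degree less than $M$ with $|P|_*\le1/6$. It is compact, convex and invariant under $P\mapsto-P$.

We start with a bound for Kergin interpolation [8].

**Lemma A.1.** *Let $f$ be smooth on $[0,1]^d$, with partial derivatives of order $k$ bounded by $D_k$. For any $z_1,\dots,z_M\in[0,1]^d$ there is a polynomial $P$ of degree less than $M$ with $P(z_i)=f(z_i)$ for all $i$ and*
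$$|P|_*\le\sum_{k<M}\frac{(3d)^kD_k}{k!}.$$

*Proof.* Write
$$f(x)=f(z_1)+\sum_\nu(x_\nu-z_{1,\nu})f_\nu(x),\qquad f_\nu(x)=\int_0^1(\partial_\nu f)(z_1+s(x-z_1))\,\mathrm ds.$$
The derivatives of $f_\nu$ of order $j$ are bounded by $D_{j+1}/(j+1)$. Expand each $f_\nu$ in the same way about $z_2$, and continue up to $z_M$.

For each $k<M$ this produces $d^k$ products of $k$ linear factors, with coefficients bounded by $D_k/k!$. Each linear factor has norm at most $3$. Let $P$ be the sum of these terms. Every term of the remainder contains, for each $i$, a factor vanishing at $z_i$. ∎

**Lemma A.2.** *Put $\kappa=1/(24d)$. Let $F$ be smooth and symmetric on $([0,1]^d)^M$, with partial derivatives of order $k$ bounded by $\kappa^k$ for $1\le k\le2M$. For every $z$ and $\nu$ there is $P\in\mathcal P_M$ with $P(z_i)=\partial_{i,\nu}F(z)$ for all $i$.*

*Proof.* Group the terms of (3.1) according to $\ell=\max S$. This gives $G_\nu=\sum_{\ell=1}^MG_{\nu,\ell}$, where
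$$G_{\nu,\ell}(x)=\sum_{S\subseteq\{1,\dots,\ell-1\}}(-1)^{|S|}\,(\partial_{\ell,\nu}F)(z^{S\cup\{\ell\}\to x}).$$
Differentiate $k<M$ times in $x$. By the chain rule, each differentiation is assigned to one of the points $1,\dots,\ell$, which gives $\ell^k$ assignments.

Fix an assignment. Only sets $S$ containing all assigned indices below $\ell$ contribute. The sum over these sets is, up to sign, a mixed difference of a derivative of $F$ of order $k+1$. The difference is taken in the $j$ unassigned points with indices below $\ell$, and $j\ge\ell-1-k$.

Write each of these $j$ differences as an integral along the segment from $x$ to the corresponding $z_i$. Since $k+1+j\le2M$, the mixed difference is at most
$$d^j\kappa^{k+1+j}\le\kappa^{k+1}2^{-j}\le(2\kappa)^{k+1}2^{-\ell}.$$
Thus Lemma A.1 applies to $G_\nu$ with $D_k=(2\kappa)^{k+1}\sum_{\ell\ge1}\ell^k2^{-\ell}$. It yields an interpolating polynomial with
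$$|P|_*\le2\kappa\sum_{\ell\ge1}2^{-\ell}e^{6d\kappa\ell}=2\kappa\sum_{\ell\ge1}\big(e^{1/4}/2\big)^\ell\le4\kappa\le\frac16.$$
By Lemma 3.1, $P$ takes the required values. ∎

The next lemma replaces Bézout's theorem. It places no restriction on the degrees of the right-hand sides.

**Lemma A.3.** *Let $p\ge1$, and let $Q_1,\dots,Q_d$ be polynomials with $|Q_\nu|_*\le\frac34\,2^p$. Then the system $x_\nu^p=Q_\nu(x)$, $\nu=1,\dots,d$, has at most $p^d$ solutions in $[0,1]^d$.*

*Proof.* Let $E$ be a finite set of solutions, and regard monomials as elements of $\mathbb R^E$ with the maximum norm. Let $\mathcal V$ be the span of the $p^d$ monomials whose exponents are all below $p$. Put
$$s=\sup_\alpha2^{-|\alpha|}\operatorname{dist}(x^\alpha,\mathcal V),$$
and note that $s\le1$. If $\alpha_\nu\ge p$ for some $\nu$, then $x^\alpha=x^{\alpha-pe_\nu}Q_\nu(x)$ on $E$, so
$$\operatorname{dist}(x^\alpha,\mathcal V)\le2^{|\alpha|-p}\,|Q_\nu|_*\,s\le\tfrac34\,2^{|\alpha|}s.$$
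Otherwise the distance is zero. Hence $s\le\frac34s$, and so $s=0$. The monomials span $\mathbb R^E$, so $\mathcal V=\mathbb R^E$ and $|E|\le p^d$. ∎

Now divide $\mathcal X$ into $N^d$ closed cubes of side $1/N$. On each cube we use the local coordinates $z\in[0,1]^d$ obtained by translation and scaling.

**Lemma A.4.** *Let $m$ and $M$ be as in Theorem 3.2. Let $\mathcal F$ be a family of smooth functions on $\mathcal X^n$ with uniformly bounded first and second derivatives. Suppose that, whenever $M$ points of a design lie in one cube, for each $F\in\mathcal F$ and each $\nu$ there is $P\in\mathcal P_M$ with $\partial F/\partial z_{i,\nu}=P(z_i)$ at these $M$ points. Then for every $\xi$ there is $\xi'$ with*
$$K(\xi')\le N^d(m+2)^d\qquad\text{and}\qquad\sup_{F\in\mathcal F}|F(\xi)-F(\xi')|\le\varepsilon.$$

*Proof.* Assign each point of $\xi$ to a cube containing it, and let it move only within that cube. Designs are then described by $z\in[0,1]^{nd}$, with $z^0$ representing $\xi$. Put $\delta=\varepsilon/(nd)$, so that $2^m\ge1/\delta$, and define
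$$
\Delta(z,\tilde z)=\sup_{F\in\mathcal F}|F(z)-F(\tilde z)|,\qquad H(z)=\frac{\delta}{m+1}\sum_{i,\nu}z_{i,\nu}^{m+1}.
$$
The function $\Delta$ is a continuous pseudometric, and $0\le H\le\varepsilon$. Let $z'$ maximize $H(z)-\Delta(z^0,z)$, and let $\xi'$ be the corresponding design. Comparison with $z^0$ gives $\Delta(z^0,z')\le\varepsilon$.

Call a pair $(i,\nu)$ *free* if $0<z'_{i,\nu}<1$. Let $u$ be a vector supported on the free pairs. For small $s>0$, maximality and the triangle inequality give
$$H(z'+su)-H(z')\le\Delta(z',z'+su)\le s\sup_{F\in\mathcal F}|\nabla F(z')\cdot u|+O(s^2).$$
Hence $\nabla H(z')\cdot u\le\sup_F|\nabla F(z')\cdot u|$ for all such $u$. By the separation theorem, the restriction of $\nabla H(z')$ to the free pairs lies in the closed convex hull of the restrictions of $\pm\nabla F(z')$, $F\in\mathcal F$.

Suppose that $M$ points assigned to one cube are pairwise distinct in $z'$. Since $\mathcal P_M$ is compact, convex and symmetric, the interpolation hypothesis passes to this closed convex hull. So there are $P_1,\dots,P_d\in\mathcal P_M$ such that, at these $M$ points,
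$$\delta\,(z'_{i,\nu})^m=P_\nu(z'_i)\qquad\text{whenever }(i,\nu)\text{ is free}.$$
Multiplying by $z'_{i,\nu}(z'_{i,\nu}-1)$ gives an equation that also holds for the pairs which are not free. Thus all $M$ points solve
$$x_\nu^{m+2}=Q_\nu(x):=x_\nu^{m+1}+\delta^{-1}x_\nu(x_\nu-1)P_\nu(x),\qquad\nu=1,\dots,d.$$
Since $|x_\nu(x_\nu-1)|_*=6$, we have $|Q_\nu|_*\le2^{m+1}+\delta^{-1}\le\frac34\,2^{m+2}$. Lemma A.3 now gives $M\le(m+2)^d$, a contradiction. So each cube contributes at most $(m+2)^d$ distinct points. ∎

To prove the first item of Theorem 3.2, take $N=\lceil24dB(2M)^b\rceil$. Regard $F\in\mathcal F$ as a function of $M$ points in one cube, with the other points fixed. In local coordinates it is symmetric, and its derivatives of order $1\le k\le2M$ are bounded by $(Bk^b/N)^k\le\kappa^k$. Lemma A.2 therefore verifies the hypothesis of Lemma A.4, which gives the claim.

For the second item, Proposition 2.6 shows that $U/(4nA)\in\mathcal F$ with $B=2^{a+1}A$ and $b=a+1$. Apply the first item with accuracy $\varepsilon/(4nA)$. ∎

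## Appendix B. Proof of Theorem 3.5

First consider Gaussian noise. By Lemma 3.4, within a cube of side $1/N$ we have $\partial U/\partial z_{i,\nu}=f(z_i)$, where $f$ is half the $\nu$th derivative of $v$ in local coordinates. By Cauchy's estimate, the derivatives of $f$ of order $k$ are at most $4\Gamma^2(k+1)!\,(Nr)^{-k-1}$. For a sufficiently large constant $N$, Lemma A.1 gives an interpolant in $\mathcal P_M$, whatever the value of $M$. Applying Lemma A.4 to a maximizer of $U$ gives $K\le C\log^d(n/\varepsilon)$.

Now consider Example 2.4. Let $n_0$ be a sufficiently large constant. If $n\le\max(n_0,\varepsilon^{-5})$, then Theorem 3.2 already gives $K\le C\log^\gamma(1/\varepsilon)$. So it suffices to find, for $n>n_0$, an $n^{-1/5}$-optimal design with $O(\log^dn)$ distinct points.

By Theorem 3.2 there is a $(1/n)$-optimal design $\xi$ with distinct points $x_1,\dots,x_{K_0}$ and multiplicities $n_1,\dots,n_{K_0}$, where $K_0\le C\log^\gamma n$. Lemma 2.5 gives $U(\xi)\le C\log^{\gamma+1}n$.

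Extend $U$ to designs of any size. By conditional independence, the gain from adding a measurement lies in $[0,A]$ and decreases as the design grows. For a finite measure $\mu$ on the points $x_j$, let $f(\mu)$ be the expectation of $U$ when the multiplicities are independent Poisson variables with means $\mu(\{x_j\})$.

*Passing to Poisson multiplicities.* Put $\eta=n^{-1/4}$ and $\mu(\{x_j\})=(1-2\eta)n_j+n^{2/3}$. The total mass of $\mu$ is at most $(1-\eta)n$.

Retain each measurement of $\xi$ independently with probability $1-2\eta$. By the chain rule and decreasing gains, the expected information gain of the retained design is at least $(1-2\eta)U(\xi)$. By Chebyshev's inequality, each Poisson multiplicity is at least the corresponding retained multiplicity, except with total probability at most $3K_0n^{-1/3}$. Therefore
$$f(\mu)\ge\big(1-2\eta-3K_0n^{-1/3}\big)U(\xi).\tag{B.1}$$

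*Matching moments.* By Carathéodory's theorem there is a measure $\mu'$ on at most $(p+1)^d$ of the points $x_j$ which gives the same integral as $\mu$ to every polynomial of degree at most $p$ in each variable. In particular, the two measures have the same mass. For $\mu_s=(1-s)\mu+s\mu'$, differentiating the Poisson probabilities gives
$$\frac{\mathrm d}{\mathrm ds}f(\mu_s)=\int\phi_s\,\mathrm d(\mu'-\mu),\qquad\phi_s(x)=I(\theta;Y_x\mid D_s).$$
Here $D_s$ consists of the random design and its outcomes, and $Y_x$ is one further measurement at $x$.

We claim that $\phi_s$ is holomorphic and bounded by $C$ on $\Omega_{r'}$, where $r'=\min(r,1/(3d\Gamma))$. For $z$ in the polydisc of radius $r'$ about $x\in\mathcal X$, the ratio $R_z=\rho(Y_x\mid\theta,z)/\rho(Y_x\mid\theta,x)$ satisfies $|R_z-1|\le1/2$. Let $w_x$ be the ratio of $\rho(Y_x\mid\theta,x)$ to the predictive density of $Y_x$ given $D_s$. For $z\in\mathcal X$ in this polydisc, a change of measure gives
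$$\phi_s(z)=\mathbb E\Big[R_z\big(\log w_x+\log R_z-\log\mathbb E[R_z\mid Y_x,D_s]\big)\Big].$$
Since $\mathbb E|\log w_x|\le A+2$, the right-hand side is holomorphic and bounded on the polydisc. These local extensions agree on overlaps, which proves the claim.

Truncating the Chebyshev expansion of $\phi_s$ at degree $p$ in each variable gives a uniform error of at most $Ce^{-cp}$. Taking $p=\lceil C\log n\rceil$, we obtain
$$|f(\mu)-f(\mu')|\le Cne^{-cp}\le1/n.\tag{B.2}$$

*Returning to $n$ measurements.* The size $S$ of the Poisson design for $\mu'$ has mean at most $(1-\eta)n$. The Chernoff bound gives $\mathbb E[S\mathbf 1_{S>n}]\le ne^{-\sqrt n/2}$. Since $U\le AS$, some realization with at most $n$ points has information gain at least $f(\mu')-Ane^{-\sqrt n/2}$.

Complete this realization to $n$ points by repeating an atom of $\mu'$. The resulting design has at most $(p+1)^d\le C\log^dn$ distinct points. By (B.1) and (B.2), it is within $Cn^{-1/4}\log^{\gamma+1}n\le n^{-1/5}$ of the optimum. ∎

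## Appendix C. Proof of Theorem 4.4

We construct three signals, each of which can be observed in only one third of $\mathcal X$. Two of them will secretly take finitely many values, so that measuring them beyond a certain point is useless. Throughout, $n$ is sufficiently large.

*The forward map.* Put
$$J=\Big\lfloor\frac{\log n}{4060\,d}\Big\rfloor,\qquad D=J^d,\qquad\sigma=\frac{e^{dJ}}{\sqrt n}.$$
Partition $\mathcal X$ into slabs $\mathcal X_1,\mathcal X_2,\mathcal X_3$ according to which third of $[0,1]$ contains the first coordinate. For each $j$, choose $J$ nodes with spacing $1/(6J)$ in the interval of length $1/6$ centred at $(2j-1)/6$. Let $\mathcal N_j$ be the $d$-fold product of this set of nodes.

On $\Omega_1$, each univariate Lagrange polynomial is bounded by $(24J)^{J-1}/(J-1)!\le e^{5J}$. Hence the tensor Lagrange polynomials $L_u$, $u\in\mathcal N_j$, are bounded there by $e^{5dJ}$. Define
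$$\ell_u(x)=L_u(x)\exp\big(-1008\,dJ\,(x_1-u_1)^2\big).$$
This function equals $1$ at $u$ and vanishes at the other points of $\mathcal N_j$. Moreover,
$$|\ell_u|\le e^{1013dJ}\ \text{ on }\Omega_1,\qquad|\ell_u|\le e^{-2dJ}\ \text{ on }\mathcal X\setminus\mathcal X_j,\tag{C.1}$$
where the second bound uses $|x_1-u_1|\ge1/12$.

Let $\theta=(\theta_1,\theta_2,\theta_3)\in(\mathbb R^D)^3$, and set
$$b_j(x)=\sigma\,(\ell_u(x))_{u\in\mathcal N_j},\qquad g_j(x,\theta)=b_j(x)\cdot\theta_j.$$
By (C.1) and $D\le e^{dJ}$, we have $|b_j|\le n^{-1/4}$ on $\Omega_1$ and $|b_j|^2\le1/n$ on $\mathcal X\setminus\mathcal X_j$. In particular $W\le n^{-1/4}|\theta|$.

When the blocks $\theta_j$ are independent, $U=U_1+U_2+U_3$, where $U_j$ is the information gain from the $j$th output. If $\theta_j$ is standard Gaussian, then $U_j$ equals
$$\Phi_j(\xi)=\tfrac12\log\det\Big(I+\sum_ib_j(\xi_i)b_j(\xi_i)^\top\Big).$$
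Let $\zeta_j$ be the design that repeats each point of $\mathcal N_j$ exactly $\lfloor n/(6D)\rfloor$ times. It observes each coordinate of $\theta_j$ with signal-to-noise ratio $s=\sigma^2\lfloor n/(6D)\rfloor\ge e^J$. Hence $\Phi_j(\zeta_j)\ge DJ/2$.

*The first item.* The standard Gaussian prior on $\theta$ belongs to $\Pi$, and it has $U^*\ge DJ/2$. By Lemma 2.5, $U(\xi)\le CK(\xi)\log n$. So $U(\xi)\ge U^*/2$ forces $K(\xi)\ge cD$.

*The gain from doubling.* Let $F_j$ be the maximum of $\Phi_j$ over designs with $\lfloor n/3\rfloor$ points, so that $F_j\ge DJ/2$. Repeating a maximizer twice doubles each eigenvalue $\lambda$ of $\sum_ib_j(\xi_i)b_j(\xi_i)^\top$. These eigenvalues are at most $n$, and
$$
\log\frac{1+2\lambda}{1+\lambda}\ge\frac{\lambda}{2(1+\lambda)}\ge\frac{\log(1+\lambda)}{2(1+\log(1+n))}.
$$
The doubled design therefore has $\Phi_j\ge F_j+c_1D$, where $c_1>0$ depends only on $d$.

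*Random priors.* Let $R=\lfloor e^{DJ/4}\rfloor$. Define a random prior $\pi^{(j)}$ with independent blocks as follows. The block $\theta_j$ is standard Gaussian. Each of the other two blocks is uniform on its own list of $R$ independent standard Gaussian vectors.

With probability $1-o(1)$, all listed vectors have norm at most $n^{1/4}/3$. In that case $\pi^{(j)}\in\Pi$.

For $i\ne j$ we always have $U_i\le\log R$. The expectation of $U_i(\zeta_i)$ over the list equals $\mathbb E[Z]$, where $Z$ is the estimator of Section 4.1 for the $i$th output, the design $\zeta_i$ and the Gaussian prior. For one scalar Gaussian channel with signal-to-noise ratio $s$, a Gaussian integral gives
$$\mathbb E[w^{-1/2}]=(1+s)^{-1/4}\Big(1-\frac{s}{4(1+s)}\Big)^{-1/2}\le2s^{-1/4}.$$
We apply (4.1) to the product of $D$ such channels and use $\log(1+y)\le\sqrt y$. This gives
$$
\mathbb E\big[\log R-U_i(\zeta_i)\big]\le\mathbb E\big[\log(1+R/w)\big]\le\sqrt R\,(2s^{-1/4})^D\le(2e^{-J/8})^D=o(1).
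$$
Thus, with probability $1-o(1)$, we have both $\pi^{(j)}\in\Pi$ and $U_i(\zeta_i)\ge\log R-1$ for the two indices $i\ne j$.

On this event, combine the doubled design with the two designs $\zeta_i$. This uses at most $n$ measurements, so
$$U^*\ge F_j+c_1D+2\log R-2.$$
On the other hand, the points outside $\mathcal X_j$ contribute at most $1/2$ in total to $\Phi_j$. A design with at most $n/3$ points in $\mathcal X_j$ therefore has
$$U(\xi)\le F_j+\tfrac12+2\log R.$$
Such a design is not $(c_1D/2)$-optimal.

*The second item.* Draw $T$ samples from $\pi^{(j)}$ and average over the lists. Conditionally on no list index being drawn twice, the samples are independent standard Gaussian vectors. So their law is within total variation distance $T^2/R$ of that of $T$ Gaussian samples.

Run the algorithm on Gaussian samples. Every design has at most $n/3$ points in some slab. Hence there is a $j$ for which the output has at most $n/3$ points in $\mathcal X_j$ with probability at least $1/3$.

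Under $\pi^{(j)}$, the probability that the prior belongs to $\Pi$ and the output is not $(c_1D/2)$-optimal is then at least $1/3-T^2/R-o(1)$. Choose $c$ so that $c\log^dn\le c_1D/2$. By hypothesis this probability is at most $1/4$, which forces $T^2\ge R/13$. Since $\log R$ is of order $\log^{d+1}n$, the claim follows after decreasing $c$ if necessary. ∎
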